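# Superlinear sample complexity gaps for learning majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that examples in $\{-1,1\}^n$ are labeled by a majority vote of $k$ of their coordinates. Solving the minimum majority problem on $O(k\log n)$ examples gives an accurate vote. Polynomial-time methods such as boosting and Winnow use about $k^2\log n$.

We prove that a polynomial gap is unavoidable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that outputs a halfspace, with any number of voters and any weights, reaches 51% accuracy from $k^{3/2-\epsilon}$ examples. This holds even for learners that can sample from the posterior predictive distribution, and for those we show that $\tilde O(k^{3/2})$ examples suffice. Consequently, no reduction of the same form can improve the exponent $3/2$ unless the polynomial hierarchy collapses.

## 1 Introduction

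We study the cost, in examples, of learning a majority vote in polynomial time. Examples $(\mathbf a,y)\in\{-1,1\}^n\times\{-1,1\}$ come from an unknown distribution, and some $\mathbf x\in(\mathbb Z^+)^n$ with $\sum_i x_i\le k$ always has $y\,\mathbf a\cdot\mathbf x\ge1$. Finding the smallest vote that fits a sample is the minimum majority problem [23, 24]. A main reason to want a small vote is that it generalizes: $O(k\log n)$ examples suffice for any constant accuracy [6].

The known efficient methods need more. Winnow and boosting use $k^2\log n$ examples, up to logarithmic factors [22, 27], and linear programming uses $O(n)$ [7]. All of them output halfspaces. Long [24] showed that constant-level Lovász-Schrijver and Sherali-Adams relaxations cannot improve on the quadratic size of the vote found by boosting. A lower bound on size leaves the statistical question open, because a learner is free to output a large vote. We therefore ask: can a polynomial-time algorithm that outputs a weighted vote generalize as well as the minimum majority does?

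We show that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Every such algorithm needs $k^{3/2-\epsilon}$ examples, even to reach error $0.49$ (Theorem 2). The examples are noise-free, and nothing is assumed about the sparsity, weights or margin of the output. The hard instances have $n\approx k^{3/2}$. In this range the bound is tight, since linear programming attains it without using the small vote at all.

We then show that $3/2$ is a true threshold. Our hard distributions have a random secret, and it is easy to sample the next example conditioned on the previous ones. Whenever such a sampler is available, a linear program learns from $\tilde O(k^{3/2})$ examples (Theorem 15). So, for learners with a sampler, the efficient sample complexity has exponent exactly $3/2$, while the statistical one has exponent $1$.

We do not determine where in $[3/2,2]$ the exponent lies for learners without a sampler, and the lower bound does not cover arbitrary hypotheses. A reduction of our form that made polynomial progress on either point would collapse the polynomial hierarchy (Corollary 17).

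**Other Related Work.** Earlier worst-case lower bounds for sparse linear predictors restrict the weights or sparsity of the output [25, 31, 15]. Gaps in sample complexity are known for other classes under cryptographic or average-case assumptions [12, 28, 11]. These include quadratic gaps for sparse regression under a conjecture about sparse PCA [21, 9]. Blanc, Koch, Strassle and Tan [5] base gaps on NP-hardness for specially constructed classes, and ask about natural ones. To our knowledge, no superlinear bound for majorities was known under a worst-case assumption. Corollary 17 is in the spirit of the barriers of [1].

Our reduction uses the signed assignments of Dinur, Kindler, Raz and Safra [13]. Polynomial hardness factors for lattice and coding problems were recently obtained by OpenAI and by Song (see [16]). Hair and Sahai [19] reached $n^{1-\epsilon}$ for minimum distance over every field, combining signed assignments with lossless expansion, as we also do. Their theorem counts nonzero entries. We need almost linearly many entries of nearly the largest possible magnitude, even for approximate solutions, so we give a separate proof. For another quantitative notion of sparsity, almost polynomial hardness under a quasipolynomial assumption appears in [4].

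**Techniques.** Long's integrality gaps arise because a fractional solution can spread its weight over many voters. We make spreading unavoidable, and then charge for it in examples.

We first build linear equations in about $\sqrt k$ variables. If a given formula is satisfiable, they have a very sparse solution. Otherwise, every approximate solution has substantial weight on $k^{1/2-\epsilon}$ variables. This part uses linear lossless expanders [18], their action on the $\ell_1$ norm [3], and a three-way consistency argument descended from [26, 2, 30].

We then attach about $k$ secret signs to each variable. A vote that uses the variable must cancel its signs. Hadamard matrices let $\tilde O(k)$ voters do this for a variable of weight $\sqrt k$, so a sparse solution extends to a small vote. A spread solution must cancel about $k^{3/2}$ signs, and each example reveals few of them. Adding many equations with random signs, as in [17], brings the error close to $1/2$.

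For the upper bound, a vote that fits $m$ examples is wrong with probability about $k/m$ at most. It is wrong by a margin of $j$ with probability about $k^2/(j^2m)$ at most. Summing the smaller of these over $j$ bounds its hinge loss by about $k^{3/2}/m$, and hinge loss can be minimized efficiently.

## 2 Preliminaries

We write $\mathbb Z^+$ for the nonnegative integers and $\log$ for $\log_2$. A *vote of size $k$* is an $\mathbf x\in(\mathbb Z^+)^n$ with $\sum_ix_i\le k$. It *fits* $(\mathbf a,y)$ if $y\,\mathbf a\cdot\mathbf x\ge1$. A distribution is *$k$-realizable* if one vote of size $k$ fits its whole support. A *halfspace* is a function $\mathbf a\mapsto\operatorname{sign}(\mathbf w\cdot\mathbf a+\theta)$, with $\operatorname{sign}(0)=1$.

A *family* is a circuit that takes a secret $\sigma$ and random bits and outputs an example. Let $D_\sigma$ be its output distribution. A learner receives $m$ examples from $D_\sigma$, for a uniformly random $\sigma$, and outputs a hypothesis. Its *error* is the probability, over this whole experiment, of misclassifying one further example. A *predictive sampler* returns independent draws from the distribution of that further example, conditioned on the first $m$.

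For a real function $f$ on a finite set, let $\|f\|=\sum_a|f(a)|$ and $\operatorname{mass}(f)=\sum_af(a)$. It is *$\tau$-sparse* if it has at most $\tau$ nonzero values. Its image under a map $g$ is $(g_*f)(b)=\sum_{a:g(a)=b}f(a)$. Taking images preserves mass and does not increase the norm or the size of the support.

**Definition 1** *A* system *is a graph without loops or isolated vertices, with the following data. Each vertex $v$ has a finite $\mathbb F_2$-space $V_v$ and a set of* labels *$\Sigma_v\subseteq V_v$; it is* free *if $\Sigma_v=V_v$. Each edge $e=\{u,v\}$ has linear maps $\pi_{e,u},\pi_{e,v}$ from $V_u,V_v$ to a common space $W_e$.*

*The system is* satisfiable *if one label can be chosen at each vertex so that the two images agree on every edge. A* signed assignment *$f$ gives each vertex a real function $f_v$ supported on $\Sigma_v$. Its* defect *is*
$$\operatorname{def}(f)=\max_{e=\{u,v\}}\|(\pi_{e,u})_*f_u-(\pi_{e,v})_*f_v\|.$$
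*For $\Gamma\ge1$, the system is* $(\tau,\Gamma)$-sound *if $\max_v|\operatorname{mass}(f_v)|\le\Gamma\operatorname{def}(f)$ whenever every $f_v$ is $\tau$-sparse.*

Formulas are in 3CNF and are assumed to be sufficiently long.

## 3 A sample complexity gap

**Theorem 2** *For every $\epsilon\in(0,1)$ there are $\epsilon'>0$ and a polynomial-time algorithm that maps a formula $\varphi$ to integers $n,k,m$, in unary, and a family, such that $k\ge|\varphi|$,*
$$k^{3/2-\epsilon}\le m\le n\le k^{3/2},$$
*and the following hold.*

*(a) If $\varphi$ is satisfiable, every $D_\sigma$ is $k$-realizable.*

*(b) If not, every learner that outputs a halfspace from $m$ examples has error at least $1/2-k^{-\epsilon'}$, whatever its running time.*

*(c) The family has a polynomial-time predictive sampler.*

*Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that outputs halfspaces has error at most $0.49$ on all families of $k$-realizable distributions using $k^{3/2-\epsilon}$ examples, even with a predictive sampler.*

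Since $n\le k^{3/2}$, allowing the learner an extra factor of $\operatorname{polylog}n$ makes no difference. The proof uses the next theorem, which is proved in Sections 4 and 5.

**Theorem 3** *For every $\delta\in(0,1/5]$, a polynomial-time algorithm maps $\varphi$ to powers of two $\tau\ge|\varphi|$ and $\kappa\in[\tau^\delta/2,\tau^\delta]$, and an explicitly listed system with at most $\kappa$ vertices, $\kappa$ edges and $\kappa\tau$ labels in all. The system is satisfiable if $\varphi$ is, and $(\tau,\kappa)$-sound otherwise.*

### 3.1 Setup

Apply Theorem 3 with $\delta=\epsilon/8$, and fix a vertex $v_0$. Let $J$ be the set of pairs $(v,a)$ with $a\in\Sigma_v$, padded with dummy elements to size $\kappa\tau$. Put
$$M=4\kappa^2\tau=2^r,\qquad R=\kappa^4,\qquad m=M^2|J|/4,\qquad k=8R\kappa(r+1)M^2.$$

**Lemma 4** *There is an explicit matrix $H$ with entries in $\{-1,0,1\}$, with $M^2$ rows and $2(r+1)M^2$ columns, which contains the identity and has the following property. For every $\mathbf b\in\{-1,1\}^{M^2}$, some nonnegative integer vector $\mathbf c$ has $H\mathbf c=M\mathbf b$ and $\|\mathbf c\|_1\le2(r+1)M^2$.*

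**Proof:** For $g=1,4,\dots,4^r$, let $H_g$ be block diagonal of order $M^2$, with Hadamard blocks of order $g$. Thus $H_g^TH_g=gI$ and $H_1=I$. Let $H$ consist of the columns of all $\pm H_g$.

Suppose that an integer vector $\mathbf u$ has $\|\mathbf u\|_2^2\le gM^2$. Then $\|H_g^{-1}\mathbf u\|_2\le M$, so $\|H_g^{-1}\mathbf u\|_1\le M^2$. Rounding $H_g^{-1}\mathbf u$ gives an integer vector $\mathbf c'$ with
$$\|\mathbf c'\|_1\le2M^2,\qquad\|\mathbf u-H_g\mathbf c'\|_2^2\le gM^2/4.$$
Start from $\mathbf u=M\mathbf b$ and $g=4^r$, and repeat on the remainder with $g/4$. The step with $g=1$ leaves no remainder. ∎

A *block* has variables $z_0,\dots,z_r$ and, for each $j\in J$, a variable $w_j$ and a vector of variables $\mathbf c_j$ indexed by the columns of $H$. Write $w_v$ for the function $a\mapsto w_{(v,a)}$. The block has secret signs $\sigma_{j,h}$, for $j\in J$ and $h\in[M^2]$.

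A *mask* is a random linear form in the variables of a block. It is drawn by choosing uniformly among $2\kappa$ types:

1. for each $l\in[r]$, the form $z_l-(z_0+\dots+z_{l-1})$;
2. the form $\operatorname{mass}(w_{v_0})-(z_0+\dots+z_r)$;
3. for each edge $e=\{u,v\}$, the sum of the entries of $(\pi_{e,u})_*w_u-(\pi_{e,v})_*w_v$, each multiplied by a fresh random sign;
4. the form $\sigma_{j,h}w_j-(H\mathbf c_j)_h$, for uniformly random $j$ and $h$.

This lists at most $r+\kappa+2\le2\kappa$ types, and the remaining types are the zero form. All coefficients lie in $\{-1,0,1\}$.

The family has $R$ blocks with independent secrets. To draw an example, give each block an independent mask multiplied by a random sign. Choose the label $y$ and one block $i^*$ uniformly, and replace the form of block $i^*$ by $yz_0$. Finally, list the coefficients of all $R$ forms. Write $1$ as $(1,1)$, write $-1$ as $(-1,-1)$, and write each $0$ as $(1,-1)$ or $(-1,1)$ at random. The result is $\mathbf a$.

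Counting variables gives $m\le n\le k\tau\le k^{3/2}$. Also $k\le\tau^{2+10\delta}$ and $m\ge\tau^3$, so $m\ge k^{3/2-\epsilon}$.

### 3.2 The probability of a large mask

**Lemma 5** *Suppose that $\varphi$ is unsatisfiable, and fix real values for the variables of a block. Suppose that, for each $j$, at most half of the signs $\sigma_{j,h}$ are fixed, and all other signs are independent and uniform. Then a mask has absolute value at least $|z_0|/2$ with probability at least $1/(8\kappa^2)$.*

**Proof:** Let $\zeta=|z_0|/2$, which we may assume is positive. The claim holds in each of three cases.

- A form of type 1 or 2 has absolute value at least $\zeta$. It is chosen with probability $1/(2\kappa)$.
- For some edge, an entry of $(\pi_{e,u})_*w_u-(\pi_{e,v})_*w_v$ has absolute value at least $\zeta$. Whatever the other signs are, one choice of its sign gives a sum of absolute value at least $\zeta$. The probability is at least $1/(4\kappa)$.
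- At least $\tau$ indices $j$ have $|w_j|\ge\zeta$. With probability at least $\frac1{2\kappa}\cdot\frac1\kappa\cdot\frac12$, the mask has type 4, uses such a $j$, and uses a sign that is not fixed. One of the two values of that sign works.

Suppose that none of these cases occurs. Let $f$ be the signed assignment obtained from $w$ by deleting the entries of absolute value below $\zeta$. It is $\tau$-sparse. The deleted entries have total absolute value at most $|J|\zeta$, and $w$ has defect at most $|J|\zeta$. So $\operatorname{def}(f)\le2|J|\zeta$, and soundness gives
$$|\operatorname{mass}(w_{v_0})|\le(2\kappa+1)|J|\zeta<M\zeta.$$
On the other hand, the sums $Z_l=z_0+\dots+z_l$ satisfy $|Z_l-2Z_{l-1}|<\zeta$. Hence $|Z_l|-\zeta\ge2(|Z_{l-1}|-\zeta)$, and $|Z_r|\ge(M+1)\zeta$. The form of type 2 now gives $|\operatorname{mass}(w_{v_0})|>M\zeta$, a contradiction. ∎

### 3.3 Putting it together

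**Proof** (of Theorem 2): For (a), take a satisfying choice of labels. In each block set $z_0=1$ and $z_l=2^{l-1}$ for $l\ge1$. For each of the at most $\kappa$ chosen pairs $j$, set $w_j=M$ and use Lemma 4 to make $(H\mathbf c_j)_h=M\sigma_{j,h}$ for all $h$. Set the other variables to zero.

Every mask vanishes at these values, and they sum to at most $4\kappa(r+1)M^2$ in each block. Give each value to both coordinates of its variable. This is a vote of size $k$ with $\mathbf a\cdot\mathbf x=2y$ on every example.

For (b), call a secret sign *exposed* if a training example used it. For a fixed block and a fixed $j$, the number of exposed signs is dominated by a binomial variable of mean $m/|J|=M^2/4$. By the Chernoff and union bounds, all these numbers are at most $M^2/2$, except with probability $R|J|e^{-M^2/12}\le1/\kappa$.

Assume this, and condition on the learner's coins, the random bits of the training examples, and the exposed signs. The halfspace is now fixed, and the other signs remain independent and uniform. Give each variable the sum of the weights of its two coordinates. Number the blocks so that their values of $z_0$ satisfy $|z_0^{(1)}|\ge\dots\ge|z_0^{(R)}|$.

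On the test example, the halfspace takes the sign of
$$yz_0^{(i^*)}+\sum_{i\ne i^*}\rho_iN_i+Y.$$
Here $N_i$ is the value of the mask of block $i$, and $\rho_i$ is its random sign. The term $Y$ comes from the threshold and the zero coefficients, and does not depend on $y$ or the $\rho_i$. If $z_0^{(i^*)}=0$, the prediction does not depend on $y$. Otherwise it depends on $y$ only if $\sum_{i\ne i^*}\rho_iN_i$ falls in the interval of length $2|z_0^{(i^*)}|$ centered at $-Y$.

Let $q$ count the blocks $i<i^*$ with $|N_i|\ge|z_0^{(i^*)}|/2$. By the Littlewood-Offord-Erdős inequality [14], the probability of this interval over the $\rho_i$ is $O((q+1)^{-1/2})$. The blocks are independent, so by Lemma 5, $q$ dominates a binomial variable with $i^*-1$ trials and success probability $1/(8\kappa^2)$. Therefore
$$\mathbf E\left[(q+1)^{-1/2}\mid i^*\right]\le\mathbf E\left[(q+1)^{-1}\mid i^*\right]^{1/2}\le(8\kappa^2/i^*)^{1/2}.$$
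Averaging over $i^*$ gives $O(\kappa/\sqrt R)=O(1/\kappa)$. The error is thus at least $1/2-O(1/\kappa)$. Since $\kappa\ge\tau^\delta/2$, this proves (b).

For (c), a mask of type 4 reveals $j$, $h$ and its random sign, because $H$ contains the identity. So it also reveals $\sigma_{j,h}$. The sampler keeps the exposed signs, draws the others afresh, and generates an example.

Finally, suppose that the learner in the last sentence of the theorem exists. Cut it off at its time bound, substituting a fixed halfspace if it fails to output one. Together with the sampler it is a randomized function of the training examples, so (b) applies to it. Estimating its error by repeated experiments decides whether $\varphi$ is satisfiable. ∎

## 4 A decoding lemma

We will prove Theorem 3 by repeatedly replacing a vertex with quotients of its space. This section shows that nearly consistent sparse functions on those quotients come from one sparse function on the space. Throughout, $\eta=10^{-5}$ and $t\ge2$.

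### 4.1 Lossless maps

Maps $(g_s)_{s\in S}$ are *$(t,\theta)$-lossless* if $\mathbf E_s|g_s(X)|\ge(1-\theta)|X|$ for every set $X$ of at most $t$ inputs.

**Lemma 6 ([18])** *Fix $\alpha\in(0,1]$. For $L\ge1$ and $\theta\le1/2$, let $Z=L\log t/\theta$. In time $Z^{O(1)}$ one can list $(t,\theta)$-lossless linear maps $\mathbb F_2^L\to\mathbb F_2^w$ with $w\le(1+\alpha)\log t+O(\log Z)$.*

Specifically, let $E$ be irreducible of degree $L$ over $\mathbb F_q$. Theorem 3.3 of [18] shows that the maps $P\mapsto((P^{h^i}\bmod E)(s))_{0\le i<d}$, for $s\in\mathbb F_q$, are $(h^d,Ldh/q)$-lossless on polynomials of degree below $L$. They are $\mathbb F_2$-linear when $h$ and $q$ are powers of two [10]. Take $j=\lceil\log2Z\rceil$, $h=2^{j\lceil1/\alpha\rceil}$, $q=2^jh$ and $d=\lceil\log t/\log h\rceil$.

Given a function $f$ and a map, choose in each fiber one point where $|f|$ is largest, and call it the *leader*. Part (i) below is the argument of [3]. The counting in (iii) also appears in [19].

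**Lemma 7** *Let $(g_s)$ be $(t,\theta)$-lossless.*

*(i) If $f$ is $t$-sparse, the sum of $|f|$ over non-leaders has expectation at most $\theta\|f\|$. Hence $\mathbf E_s\|(g_s)_*f\|\ge(1-2\theta)\|f\|$.*

*(ii) If $|X|\le t$, the expected number of members of $X$ that share their image with another is at most $2\theta|X|$.*

*(iii) Applying the same $g_s$ to each of $c$ columns is $(t,c\theta)$-lossless.*

**Proof:** For (i), the set $X=\{|f|>\lambda\}$ contains exactly $|X|-|g_s(X)|$ non-leaders. Integrate over $\lambda>0$. For (ii), the number in question is at most $2(|X|-|g_s(X)|)$.

For (iii), fix $j$ and group the members of $X$ by their first $j-1$ columns. Within a group, weight each value of column $j$ by the number of members that have it. Discard the members whose value is not a leader. By (i), this discards at most $\theta|X|$ members in expectation. If two members survive for all $j$, their images differ in the first column where they differ. ∎

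### 4.2 Definition of frames and statement of the lemma

Let $V$ be a finite $\mathbb F_2$-space. A *position* is a pair $p=(i,s)\in\{1,2,3\}\times S$, and $i$ is its *class*. Positions of different classes are *adjacent*.

**Definition 8** *A* frame *on $V$ is a choice of subspaces $K_p$ with two properties.*

*(F1) Let $i$ be a class, and let $K$ be a sum of at most one $K_p$ from each other class, possibly the empty sum. Then the quotient maps $V/K\to V/(K+K_{i,s})$, for $s\in S$, are $(t,\eta)$-lossless.*

*(F2) Let $S_1,S_2\subseteq S$ have density at least $0.9$. Let $A_s$ be a coset of $K_{1,s}$ for $s\in S_1$, and $B_{s'}$ a coset of $K_{2,s'}$ for $s'\in S_2$. If every $A_s$ meets every $B_{s'}$, some point lies in more than $1.5|S|$ of these cosets, counted by position.*

For a function $\mu$ on $V$, write $\mu_p$ for its image on $V/K_p$.

**Lemma 9** *Given a frame, let each $f_p$ be a $\tau$-sparse function on $V/K_p$, where $4\tau\le t$. Suppose that, for all adjacent $p,p'$, the images of $f_p$ and $f_{p'}$ on $V/(K_p+K_{p'})$ are within distance $\Delta$. Then some $3\tau$-sparse $\mu$ on $V$ has $\mathbf E_p\|f_p-\mu_p\|\le\Delta/\eta$.*

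### 4.3 Decoding sets

**Lemma 10** *Given a frame, let $X_p$ be a set of at most $t$ cosets of $K_p$, and suppose that the disjoint union $X$ of these sets is nonempty. Choose $A\in X$ uniformly, and a uniform position $p'$ adjacent to that of $A$. Suppose that $A$ meets no member of $X_{p'}$ with probability at most $4\eta$. Then some point of $V$ lies in a member of $X_p$ for more than half of all $p$.*

**Proof:** A *flag* is a triple $\mathbf s=(s_1,s_2,s_3)$ together with a member of one of the three sets $X_{i,s_i}$. There are $F=|X||S|^2$ flags. The *cell* of a flag is the coset of $K_{1,s_1}+K_{2,s_2}+K_{3,s_3}$ that contains its member. For a given triple, members that meet have the same cell.

A flag is *flawed* if its member meets nothing in one of the other two sets, or shares its cell with another member of its own set. The first event has probability at most $8\eta$. The second has probability at most $4\eta$, by two uses of (F1) and Lemma 7(ii).

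A flag is *good* if no flawed flag has the same triple and cell. Each flawed flag spoils at most two unflawed ones, so at most $36\eta F$ flags are not good. The good flags split into *triangles*, each consisting of three pairwise meeting members that are alone in their cell. A member of a triangle meets nothing else in the other two sets.

There are more than $0.3F$ triangles. We discard two kinds.

- Discard those with a member for which more than 1% of the flags are not good. There are at most $3600\eta F$ of them.
- Discard those whose members $A,B$ of classes 1 and 2 lie together in fewer than $0.9|S|$ triangles. Such a pair is determined by $A$ and $s_2$, and accounts for more than $0.1|S|$ flags of $A$ that are not good. So there are at most $360\eta F$ of these triangles.

Some triangle remains. Let $A,B$ be its members of classes 1 and 2. For at least 90% of $s_3$, they form a triangle with some $C_{s_3}\in X_{3,s_3}$.

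Let $S_2$ be the set of $s_2$ for which at least 90% of $s_3$ give a good flag of $A$. By Markov's inequality, $S_2$ has density at least $0.9$. For $s_2\in S_2$, let $B_{s_2}$ be the unique member of $X_{2,s_2}$ that meets $A$. By uniqueness, it meets $C_{s_3}$ for at least 80% of all $s_3$. Define $S_1$ and $A_{s_1}$ from $B$ in the same way.

Any $A_{s_1}$ and $B_{s_2}$ both meet $C_{s_3}$ for at least 60% of $s_3$. For those $s_3$, their images in $V/(K_{1,s_1}+K_{2,s_2})$ become equal modulo $K_{3,s_3}$. Distinct images do so with probability at most $2\eta$, by (F1). Hence the images are equal, which means that $A_{s_1}$ meets $B_{s_2}$. Now apply (F2). ∎

### 4.4 Decoding signed functions

**Proof** (of Lemma 9): We may take $\tau$ to be a positive integer. For $Z\subseteq V$, let $T_p$ be the union of the support of $f_p$ and the image of $Z$ in $V/K_p$. Start with $Z=\emptyset$. While some point outside $Z$ has its image in $T_p$ for more than half of all $p$, add it to $Z$.

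Each addition raises $\mathbf E_p|T_p|$ by less than $1/2$. By (F1), as long as $|Z|\le t$,
$$(1-\eta)|Z|\le\mathbf E_p|T_p|\le\tau+|Z|/2.$$
So the process stops before $|Z|$ reaches $3\tau$.

Choose $\mu$ supported on $Z$ to minimize $\rho=\mathbf E_p\|f_p-\mu_p\|$. The remainders $g_p=f_p-\mu_p$ are supported on $T_p$, so they are $t$-sparse. Their images at adjacent positions are still within $\Delta$. Suppose, for a contradiction, that $\Delta<\eta\rho$.

Let $X_p^\lambda=\{g_p>\lambda\}$ for $\lambda>0$, and $X_p^\lambda=\{g_p<\lambda\}$ for $\lambda<0$. Then $\int\mathbf E_p|X_p^\lambda|\,d\lambda=\rho$. For adjacent $p,p'$, let $U^\lambda_{p,p'}$ count the members of $X_p^\lambda$ that meet no member of $X_{p'}^\lambda$. Let $b_{p,p'}$ be the sum of $|g_p|$ over non-leaders for the map to $V/(K_p+K_{p'})$.

The non-leaders contribute at most $b_{p,p'}$ to $\int U^\lambda_{p,p'}\,d\lambda$. A leader $A$ meets the leader $A'$ of the corresponding fiber at $p'$, so it contributes at most $|g_p(A)-g_{p'}(A')|$. These differences sum to at most $\Delta+b_{p,p'}+b_{p',p}$. By Lemma 7(i),
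$$\int\mathbf E_{p,p'}U^\lambda_{p,p'}\,d\lambda\le\Delta+3\eta\rho<4\eta\rho.$$

Thus Lemma 10 applies at some $\lambda\ne0$. It gives a point $u$ at whose image $g_p$ is nonzero, with the sign of $\lambda$, for more than half of all $p$. The stopping rule forces $u\in Z$. Moving $\mu(u)$ slightly in the direction of $\lambda$ then decreases $\rho$, a contradiction. ∎

## 5 Gaps for signed assignments

This section proves Theorem 3. The *size* of a system is its number of edges. We always have $\tau\le t/2$.

### 5.1 Three operations

Each of the following operations preserves satisfiability, since satisfying labels for the old system induce satisfying labels for the new one.

**Subdividing.** Given $e=\{u,v\}$ and a subspace $K\subseteq\ker\pi_{e,v}$, insert a free vertex with space $V_v/K$. Join it to $v$ using the identity and the quotient map. Join it to $u$ using the map induced by $\pi_{e,v}$ and the map $\pi_{e,u}$. Doing this at most once per edge at most doubles the size. By the triangle inequality, it turns $(\tau,\Gamma)$-soundness into $(\tau,3\Gamma)$-soundness.

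**Dissolving.** Let $v$ be a free vertex with a frame on $V_v$. Suppose that each edge $e$ at $v$ has $(t,\eta)$-lossless linear maps $(g_{e,s})_{s\in S}$ on $W_e$, where $g_{e,s}$ vanishes on $\pi_{e,v}(K_{2,s})$.

Replace $v$ by free vertices with spaces $V_v/K_p$. Join adjacent positions using their maps to $V_v/(K_p+K_{p'})$. Replace each edge $e=\{u,v\}$ by edges from $u$ to the positions $(2,s)$. These use $g_{e,s}\pi_{e,u}$ and the map induced by $g_{e,s}\pi_{e,v}$.

**Lemma 11** *Dissolving an independent set of vertices multiplies the size by $O(\max|S|^2)$, and turns $(\tau,\Gamma)$-soundness into $(\tau/3,O(\Gamma))$-soundness.*

**Proof:** Let $f$ be a $\tau/3$-sparse assignment to the new system, with defect $\Delta$. For each dissolved $v$, let $f_v$ be the $\tau$-sparse function given by Lemma 9. For an old edge $e=\{u,v\}$, the function $d=(\pi_{e,u})_*f_u-(\pi_{e,v})_*f_v$ is $t$-sparse and satisfies
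$$\mathbf E_s\|(g_{e,s})_*d\|\le\Delta+3\Delta/\eta.$$
Lemma 7(i) gives $\|d\|=O(\Delta)$. Hence all masses in the old system are $O(\Gamma\Delta)$ in absolute value. Some position has mass within $\Delta/\eta$ of that of $f_v$, and every position is within two edges of it. ∎

**Unfolding.** A system has *width* $\ell$ if each edge comes with a circuit of fan-in two, having at most $\ell$ inputs and gates in all. The circuit must accept exactly the pairs of labels whose images agree.

Let $bc\ge\ell$. Record a computation of this circuit in a $3b\times c$ binary array. Use $b$ rows for the label of each endpoint and $b$ rows for the gates, filling each part in a fixed order. An array is *correct* if its gate values are consistent, its output is $1$, and its unused entries are $0$. Each of these conditions involves at most three entries, and any three rows contain $O(c)$ conditions.

Let $(G_s)$ be $w\times3b$ matrices whose action on such arrays is $(t,\eta)$-lossless. The unfolded system has the following vertices and edges.

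- Each old edge $e$ becomes a free *array vertex*, whose space consists of all arrays $U$.
- Each old vertex $v$ and each $s$ give a free vertex $(v,s)$. It is joined to each $e\ni v$ by the identity and $U\mapsto G_sP_{e,v}U$. Here $P_{e,v}$ moves the rows of $v$ to the top and erases the others.
- Each $e$, each $s$ and each set $I$ of three rows give a vertex $(e,I,s)$. It is joined to $e$ by the identity and $U\mapsto(G_sU,U_I)$. Its labels are the pairs whose second component violates no condition contained in the rows $I$.

The array vertices are independent, and every map out of one is left multiplication by a matrix with at most $w+3$ rows.

**Lemma 12** *Unfolding multiplies the size by $O(b^3|S|)$, and turns $(\tau,\Gamma)$-soundness into $(\tau,O(b^3\Gamma))$-soundness.*

**Proof:** Let $f$ be $\tau$-sparse with defect $\Delta$. Consider the part of $f_e$ on arrays that violate a condition in the rows $I$. For every $s$, exactly these arrays map to non-labels of $(e,I,s)$, so the image of this part has norm at most $\Delta$. By Lemma 7(i), the part itself has norm at most $2\Delta$. Thus the restriction $\nu_e$ of $f_e$ to correct arrays is within $O(b^3\Delta)$ of $f_e$.

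Let $\nu_{e,v}$ be the image of $\nu_e$ on $\Sigma_v$. The functions $\nu_{e,u}$ and $\nu_{e,v}$ have equal images on $W_e$. For every $s$, the image of $\nu_{e,v}$ under $G_s$ is within $O(b^3\Delta)$ of $f_{(v,s)}$. So Lemma 7(i) gives $\|\nu_{e,v}-\nu_{e',v}\|=O(b^3\Delta)$ for any two edges at $v$.

Choosing one $\nu_{e,v}$ for each $v$ gives a $\tau$-sparse assignment to the old system, with defect $O(b^3\Delta)$. Every mass in $f$ is within $O(b^3\Delta)$ of one of its masses. ∎

### 5.2 Reducing the width

**Lemma 13** *A system of sufficiently large width $\ell\ge\log^{11}t$ can be turned efficiently into one of width $\ell^{0.9}$. Satisfiability is preserved, the size grows by a factor $\ell^{O(1)}$, and $(\tau,\Gamma)$-soundness becomes $(\tau/3,\ell^{O(1)}\Gamma)$-soundness. The implied constants are absolute.*

**Proof:** Let $b=\lceil\ell^{1/3}\rceil$ and $c=9b^2$, so that the arrays are cubes of side $3b$. Apply Lemma 6 with $\alpha=1$ and $\theta=\eta/c$. This gives $\ell^{O(1)}$ matrices $G_s$ with $3b$ columns and $w=O(\ell^{1/11})$ rows. We may assume that they have full row rank, since replacing a dependent row only shrinks the kernel. By Lemma 7(iii), they are $(t,\eta)$-lossless on up to $c$ columns. Unfold using these matrices.

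Write $G_s^{(i)}$ for the action of $G_s$ along axis $i$, and let $K_{i,s}$ be its kernel. Actions along different axes commute, and the kernel of their composition is the sum of their kernels. This gives (F1).

For (F2), represent the cosets by their images. The hypothesis then says that $G^{(2)}_{s'}A_s=G^{(1)}_sB_{s'}$. No nonzero vector lies in more than a $2\eta$ fraction of the kernels, so there are matrices $Q_s$ with $\sum_{s\in S_1}Q_sG_s=I$. Put $U=\sum_{s\in S_1}Q_s^{(1)}A_s$. Then $G_{s'}^{(2)}U=B_{s'}$ for all $s'\in S_2$. Consequently $G_s^{(1)}U-A_s$ is killed by all these $G^{(2)}_{s'}$, and so is zero. Thus $U$ lies in all the cosets.

Dissolve the array vertices, taking each $g_{e,s}$ to be $G_s^{(2)}$. This is allowed because the maps out of array vertices act along axis 1. Each resulting edge compares $O(w^2b)$ parities of $O(b)$ bits and checks $O(b^2)$ conditions. The new width is $O(w^2b^2)\le\ell^{0.9}$. ∎

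### 5.3 Reducing the dimension

The last step brings the number of labels down to almost $t$.

**Lemma 14** *Fix $0<\alpha\le1/100$ and let $t$ be large. Suppose that all vertex spaces have dimension at most $L$, where $L\ge(1+8\alpha)\log t$, and that those of non-free vertices have dimension at most $(1+2\alpha)\log t$. Then the largest dimension can be reduced efficiently to $L-\lfloor\alpha L\rfloor$, without changing the non-free vertices. Satisfiability is preserved, the size grows by a factor $L^{O(1)}$, and $(\tau,\Gamma)$-soundness becomes $(\tau/9,O(\Gamma))$-soundness.*

**Proof:** Let $d=\lfloor\alpha L\rfloor$, and call a vertex *big* if its dimension exceeds $L-d$. Big vertices are free. Let $V$ be the space of one of them. Lemma 6 gives $L^{O(1)}$ linear maps on $V$ that are $(2^{3d}t,\eta)$-lossless, with output dimension at most
$$(1+\alpha)(\log t+3d)+O(\log L)\le L-2d.$$
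Choose a $d$-dimensional subspace $K_s$ of each kernel. The maps $V\to V/K_s$ are also $(2^{3d}t,\eta)$-lossless.

We claim that the maps $V/K\to V/(K+K_s)$ are $(t,\eta)$-lossless whenever $\dim K\le3d$. Let $X\subseteq V/K$ have at most $t$ elements. Its preimage has $|X||K|$ elements, and so has expected size at least $(1-\eta)|X||K|$ modulo $K_s$. The further map to $V/(K+K_s)$ is at most $|K|$-to-one. This proves the claim, and hence (F1) for $K_{i,s}=K_s$.

For (F2), apply losslessness to such a subspace $K$ itself. It shows that $K\cap K_s\ne0$ with probability at most $2\eta$. So four random subspaces $K_s$ form a direct sum, except with probability $6\eta$. Hence some $(s_1,s_2)\in S_1\times S_2$ gives a direct sum with all but an $8\eta$ fraction of the pairs $(s,s')\in S^2$. Fix $u\in A_{s_1}\cap B_{s_2}$.

Take $(s,s')\in S_1\times S_2$ giving a direct sum. Choose intersection points around the cycle $A_{s_1},B_{s_2},A_s,B_{s'}$, starting with $u$. Their successive differences lie in the four subspaces and sum to zero, so all four points equal $u$. It follows that $u$ misses at most $9\eta|S|$ of the cosets of each class. This gives (F2).

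If $\dim\ker\pi_{e,v}\le d$, we may take $g_{e,s}$ to be the quotient of $W_e$ by $\pi_{e,v}(K_s)$. This map keeps the cosets of the image of $\pi_{e,v}$ apart, and is lossless on each of them by the claim.

Now subdivide, with $K=0$, each edge that joins two big vertices. The old big vertices and the inserted ones are two independent sets, and we treat them in turn. For the current set, subdivide each incident edge whose kernel there has dimension above $d$, using a $d$-dimensional $K$. Then dissolve the set. These steps create only vertices of dimension at most $L-d$. Lemma 11 gives the stated bounds. ∎

### 5.4 Putting it together

**Proof** (of Theorem 3): Let $N=|\varphi|$, $\alpha=\delta/20$ and $t=N^C$, for a large constant $C$. Start with two vertices whose labels are the satisfying assignments of $\varphi$, joined by identity maps. This system has width $\ell_0=O(N)$ and is satisfiable if $\varphi$ is. Otherwise it has no labels, and so is $(t/2,1)$-sound.

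Apply Lemma 13 until the width is at most $\log^{11}t$. This takes $O(\log\log N)$ steps. The size and $\Gamma$ grow by at most $\prod_i\ell_0^{O(0.9^i)}=N^{O(1)}$, with an exponent that does not depend on $C$.

Unfold once more, with $c=1$ and the maps of Lemma 6 for our $\alpha$. The array vertices have dimension $O(\log^{11}t)$. All others have dimension at most $(1+2\alpha)\log t$. Apply Lemma 14 until every dimension is at most $(1+8\alpha)\log t$. This takes $O(\log\log t)$ steps, each multiplying the size by $(\log t)^{O(1)}$.

For large $C$, the final system has at most $N^{O(1)}t^{o(1)}\le t^\alpha$ vertices and edges, and at most $t^{1+9\alpha}$ labels. It can be listed in polynomial time. It is satisfiable if $\varphi$ is, and $(t^{1-o(1)},t^\alpha)$-sound otherwise. Choose powers of two $\tau\in[t^{1-\alpha},2t^{1-\alpha}]$ and $\kappa\in[\tau^\delta/2,\tau^\delta]$. Then $\kappa\ge t^{10\alpha}$, and all the required bounds follow. ∎

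## 6 A matching upper bound

Let $\Lambda=\ln(2nkm)$. The *hinge loss* of $\mathbf x$ on $(\mathbf a,y)$ is $\max\{0,1-y\,\mathbf a\cdot\mathbf x\}$. The learner below draws $m^2$ examples from the predictive sampler. It minimizes their average hinge loss over real $\mathbf x\ge\mathbf 0$ with $\sum_ix_i\le k$, which is a linear program.

**Theorem 15** *On every family of $k$-realizable distributions, this learner has error $O(k^{3/2}\Lambda^2/m)$.*

The analysis combines the counting bound of [6] with the sampling argument of [27], using each at a different scale.

**Lemma 16** *Any vote of size $k$ that is chosen to fit $m$ random examples has expected hinge loss $O(k^{3/2}\Lambda^2/m)$ on a further example.*

**Proof:** Write $\mathbf b=y\mathbf a$. For an integer vote, the hinge loss has mean $\sum_{j=0}^kp_j$, where $p_j=\mathbf{Pr}(\mathbf b\cdot\mathbf x\le-j)$.

For $j\in[k]$, let $T_j=\lceil8(k/j)^2\ln(4m)\rceil$. Let $\mathcal C_j$ consist of the averages of $T_j$ vectors from $\{\mathbf 0,k\mathbf e_1,\dots,k\mathbf e_n\}$. Say that $\hat{\mathbf x}\in\mathcal C_j$ *fails* on $\mathbf b$ if $\mathbf b\cdot\hat{\mathbf x}\le-j/2$.

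There are at most $(n+1)^k$ votes, and $|\mathcal C_j|\le(n+1)^{T_j}$. The sample avoids an event of probability $p$ with probability at most $e^{-pm}$. By a union bound, the following both hold except with probability $1/m$:

- every vote that fits the sample has $p_0=O(k\Lambda/m)$;
- for every $j$, each member of $\mathcal C_j$ that never fails on the sample fails with probability $O(T_j\Lambda/m)$.

Let $\mathbf x$ fit the sample. Form $\hat{\mathbf x}\in\mathcal C_j$ from independent draws, taking $k\mathbf e_i$ with probability $x_i/k$ and $\mathbf 0$ otherwise. By Hoeffding's inequality, $\mathbf b\cdot\hat{\mathbf x}$ deviates from $\mathbf b\cdot\mathbf x$ by at least $j/2$ in a given direction with probability at most $1/(4m)$.

So, with probability at least $3/4$, $\hat{\mathbf x}$ never fails on the sample. By Markov's inequality, with probability at least $1/2$, it fails on a set of probability at least $p_j/2$. Some $\hat{\mathbf x}$ does both, which gives $p_j=O(k^2\Lambda^2/(j^2m))$.

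Use $p_j\le p_0$ for $j\le\sqrt k$, and this bound for larger $j$. The sum is $O(k^{3/2}\Lambda^2/m)$. The exceptional samples add at most $(k+1)/m$. ∎

**Proof** (of Theorem 15): Let $X$ be the training sample, and $P_X$ the predictive distribution. Consider any vector that is independent of $\sigma$ given $X$. Its expected hinge loss under $D_\sigma$ equals its expected hinge loss under $P_X$.

Apply this first to the lexicographically first vote of size $k$ that fits $X$. By Lemma 16, the least hinge loss under $P_X$ over the feasible region has expectation $O(k^{3/2}\Lambda^2/m)$.

For a 1-Lipschitz loss over the $\ell_1$ ball of radius $k$, with coordinates in $[-1,1]$, empirical minimization on $m^2$ draws has expected excess loss $O(k\sqrt{\ln(2n)}/m)$ [29, Chapter 26]. The same holds over any subset of that ball. So the learner's output also has expected hinge loss $O(k^{3/2}\Lambda^2/m)$ under $P_X$. It too is independent of $\sigma$ given $X$, and hinge loss bounds error. ∎

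Call a polynomial-time algorithm a *gap reduction* if it maps $\varphi$ to $n,k,m$, in unary, and a family that satisfies (a) and (b) of Theorem 2, with error $1/4$ in (b). It need not satisfy (c).

**Corollary 17** *There is a constant $C$ such that a gap reduction with $m\ge Ck^{3/2}\Lambda^2$ implies $\mathrm{NP}\subseteq\mathrm{coAM}$, and hence a collapse of the polynomial hierarchy [8]. If (b) holds for arbitrary hypotheses, then $m\ge Ck\ln(2n)$ already implies this.*

**Proof:** Haitner, Mahmoody and Xiao [20] show that a language is in $\mathrm{AM}\cap\mathrm{coAM}$ if a randomized polynomial-time algorithm decides it with a constant number of rounds of queries to the constant-depth oracle Sam. This oracle can return a uniformly random string $\omega$. Given a circuit $F$, it can then return uniformly random strings $\omega'$ with $F(\omega')=F(\omega)$.

Let $\omega$ contain the secret and the random bits for $m+1$ examples. Let $F$ output the first $m$ examples. Then Sam provides a predictive sampler. With two rounds of queries we can run the learner of Theorem 15 many times in parallel and estimate its error. For large $C$, this error is at most $1/10$ if $\varphi$ is satisfiable. Otherwise it is at least $1/4$.

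For the second statement, let $F$ also output the coordinates of the last example, and predict the label of that example under $\omega'$. If the conditional probability of a positive label is $p$, this errs with probability $2p(1-p)\le2\min\{p,1-p\}$. Its error is therefore at most twice that of any learner. When $\varphi$ is satisfiable, comparison with a vote that fits the sample gives error $O(k\ln(2n)/m)$, and we conclude as before. ∎
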